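\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\par\noindent\textit{Proof.}}{\hfill$\square$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}
\begin{frontmatter}
\title{Information gradient estimation of ECD with unknown shape: a unique stationary point and global convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Generalized Gaussian and Student-T distributions are elliptically-contoured distributions (ECD) with three parameters: location, scatter and shape. When all three are unknown, the information stochastic gradient (ISG) method of Zhou, Said and Berthoumieu has only local guarantees, and these authors report numerical evidence that the Kullback-Leibler divergence has several stationary points. We prove that, for both families and in every dimension $m\ge2$, it has exactly one. Moreover, its squared information gradient dominates it on every sublevel set. We then give a safeguarded ISG method, with cost $O(m^2)$ per sample, which converges almost surely from every initial value. No assumption is made on the trajectory, and no preliminary estimator is used. The last iterate is asymptotically efficient for the three parameters jointly, and its mean-square error attains the Cram\'er-Rao constant. Finally, we show that the $O(1/n)$ mean-square rate can fail without safeguards, even when the recursion starts at the true parameter.
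\end{abstract}

\begin{keyword}
elliptically-contoured distribution \sep shape parameter \sep information gradient \sep global convergence \sep asymptotic efficiency
\end{keyword}
\end{frontmatter}

\section{Introduction}

Elliptically-contoured distributions (ECD) go back to Kelker~\cite{kelker}. Two sub-families account for much of their use in signal and image processing: the multivariate generalized Gaussian distributions (MGGD) and the Student-T distributions. Each has a location $\mu$, a scatter matrix $\Sigma$, and a shape parameter $\beta$ which governs the tails.

The likelihood equations of these models are best understood when $\beta$ is fixed. Uniqueness theorems are then available for Student-T~\cite{kent,dudley,laus} and for centred MGGD~\cite{pascal}. For unknown $\beta$, Hasannasab et al.~\cite{hasannasab} study the existence of the Student-T maximum-likelihood estimate, and identify the limit $\beta\to\infty$ as an obstruction.

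For large datasets, recursive methods are preferable to batch methods. Building on~\cite{amari,bonnabel,zs}, Zhou, Said and Berthoumieu~\cite{zsb} introduced the information stochastic gradient (ISG) method. Their Propositions 2--4 give almost-sure convergence, a mean-square rate $O(1/n)$ and asymptotic normality. These results have three limitations. They assume that the iterates never leave a compact neighbourhood of the true parameter. Efficiency is obtained only for known $\beta$. The global analysis also requires known $\beta$: for $\theta=(\mu,\Sigma,\beta)$, Sections 4.3 and 5 of~\cite{zsb} conclude from simulations that the cost function has several stationary points, so that a good initial value is needed.

General results on stochastic approximation do not settle this case. Recent work on Riemannian natural gradients still confines the iterates to a compact set~\cite{draca}. Durmus et al.~\cite{durmus} avoid this assumption, but require a Lyapunov function with globally Lipschitz gradient, and obtain approximate stationarity. The random truncations of Chen and Zhu~\cite{chen} lead to a central limit theorem~\cite{lelong}, once the target is known to be globally attractive. Fabian~\cite{fabian} obtains efficiency in the presence of several local minima by steering the recursion with a separate consistent estimator.

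The present paper removes all three limitations for MGGD and Student-T models. It rests on two ideas.
\begin{itemize}
\item Stationary points can be counted without convexity. At a false stationary point, the difference between the true and the fitted radial densities would have to change sign at least three times. In both families, it changes sign at most twice. Counting sign changes is a classical tool from the theory of Chebyshev systems~\cite{karlin}, and the reduction to radial densities uses symmetry arguments familiar from M-estimation~\cite{maronna}. To our knowledge, the resulting uniqueness theorem is new.
\item Stability can be enforced by the likelihood itself. We shorten unusually long steps, place a receding barrier on $\beta$, and return to the initial value whenever it predicts fresh data clearly better than a recent iterate. Clipping and barriers are standard devices, and the return to the initial value is borrowed from~\cite{chen}. Triggering it by a likelihood comparison keeps the cost bounded with very high probability. This gives mean-square results in addition to limit laws.
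\end{itemize}

Sections~\ref{sec:problem} and~\ref{sec:geometry} set out the problem and its geometry. The results are stated in Section~\ref{sec:main} and proved in the appendices.

\section{The estimation problem}\label{sec:problem}

\subsection{The two ECD models}

Fix $m\ge2$. Let $\mathcal P_m$ be the set of symmetric positive definite $m\times m$ matrices. The parameter $\theta=(\mu,\Sigma,\beta)$ ranges over $\Theta=\mathbb R^m\times\mathcal P_m\times(0,\infty)$, of dimension $d=m+m(m+1)/2+1$. The law $P_\theta$ has density
\begin{equation}\label{eq:density}
p(x;\theta)=c(\beta)\det(\Sigma)^{-1/2}e^{h(\delta,\beta)},\qquad \delta=(x-\mu)^\dagger\Sigma^{-1}(x-\mu),
\end{equation}
where $\dagger$ denotes transposition and $c(\beta)$ is a normalising constant. Define
\[
w(t,\beta)=-t\,\partial_th(t,\beta),\qquad s(t,\beta)=\partial_\beta\,[\log c(\beta)+h(t,\beta)].
\]
The two models are
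\begin{align*}
\text{MGGD:}\quad&h=-\tfrac12t^\beta,&w&=\tfrac\beta2t^\beta,\\
\text{Student-T:}\quad&h=-\tfrac{\beta+m}2\log(1+t/\beta),&w&=\tfrac{\beta+m}2\,\tfrac t{\beta+t}.
\end{align*}

\subsection{The cost function}

The observations $x_1,x_2,\dots$ are independent with law $P_{\theta^*}$, and $x$ denotes a generic observation. The symbols $\Prob$ and $\E$ refer to this law, and $\E_\theta$ refers to $P_\theta$. With $\ell(\theta;x)=\log p(x;\theta)$, the Kullback-Leibler divergence and the empirical cost are
\[
D(\theta)=\E\,[\ell(\theta^*;x)-\ell(\theta;x)],\qquad \hat D_N(\theta)=-\frac1N\sum_{n=1}^N\ell(\theta;x_n).
\]

\section{Geometric background}\label{sec:geometry}

We use two metrics. Step lengths are measured in the product metric
\[
|v|^2=v_\mu^\dagger v_\mu+\tr\big[(\Sigma^{-1}v_\Sigma)^2\big]+(v_\beta/\beta)^2 ,
\]
whose distance is denoted by $\dist$. Its exponential map is the retraction of~\cite{zsb},
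\[
R_\theta(v)=\big(\mu+v_\mu,\ \Sigma\exp(\Sigma^{-1}v_\Sigma),\ \beta e^{v_\beta/\beta}\big).
\]
This is a diffeomorphism from $T_\theta\Theta$ onto $\Theta$, and $\dist(\theta,R_\theta(v))=|v|$.

Gradients are taken in the full information metric $\|v\|_\theta^2=\E_\theta(\dd\ell[v])^2$. To compute it, write $\Sigma=AA^\dagger$ and $A^{-1}(x-\mu)=\sqrt\delta\,\omega$ with $|\omega|=1$. Write a tangent vector as $v=(Ay,\,A(U+\rho I)A^\dagger,\,b)$ with $\tr U=0$. Then
\begin{equation}\label{eq:score}
\dd\ell[v]=\frac{2w}{\sqrt\delta}\,\omega^\dagger y+w\,\omega^\dagger U\omega+\rho\Big(w-\frac m2\Big)+b\,s ,
\end{equation}
with $w$ and $s$ evaluated at $(\delta,\beta)$. Under $P_\theta$, the direction $\omega$ is uniform and independent of $\delta$. Hence
\[
\|v\|_\theta^2=I_\mu|y|^2+I_1\tr U^2+(\rho,b)\,J\,(\rho,b)^\dagger ,
\]
where $I_\mu=\frac4m\E_\theta[w^2/\delta]$, $I_1=\frac2{m(m+2)}\E_\theta w^2$, and $J$ is the covariance matrix of $(w,s)$ under $P_\theta$. This matrix is positive definite, because $1,w,s$ are linearly independent. The information gradient $\nabla\ell$ therefore has components
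\begin{equation}\label{eq:grad}
\begin{gathered}
\nabla_\mu\ell=\frac{2w}{I_\mu\delta}(x-\mu),\qquad
\nabla_\Sigma\ell=\frac w{I_1}\Big(\frac{(x-\mu)(x-\mu)^\dagger}{\delta}-\frac\Sigma m\Big)+\rho\Sigma,\\
\nabla_\beta\ell=b,\qquad\text{where }(\rho,b)^\dagger=J^{-1}(w-m/2,\ s)^\dagger .
\end{gathered}
\end{equation}
Similarly, a function $\psi$ of $\beta$ alone has gradient $(0,\rho\Sigma,b)$, with $(\rho,b)^\dagger=J^{-1}(0,\psi')^\dagger$.

The coefficients are standard Gamma and Beta integrals (see~\cite{lange} for Student-T). Let $\Psi$ be the digamma function. For MGGD, $\delta^\beta/2$ has the Gamma law of shape $\alpha=m/(2\beta)$ under $P_\theta$. With $\lambda=1+\log2+\Psi(\alpha+1)$,
\begin{gather*}
I_\mu=\frac{4\beta^2\,\Gamma(\alpha+2-1/\beta)}{m\,2^{1/\beta}\,\Gamma(\alpha)},\qquad I_1=\frac{m+2\beta}{2(m+2)},\qquad J_{11}=\frac{m\beta}2,\\
J_{12}=-\alpha\lambda,\qquad J_{22}=\frac\alpha{\beta^2}\big[\lambda^2+(\alpha+1)\Psi'(\alpha+1)-1\big].
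\end{gather*}
For Student-T, $\delta/(\beta+\delta)$ has the Beta law with parameters $(m/2,\beta/2)$, and
\begin{gather*}
I_\mu=2I_1=\frac{\beta+m}{\beta+m+2},\qquad J_{11}=\frac{m\beta}{2(\beta+m+2)},\\
J_{12}=\frac{-m}{(\beta+m)(\beta+m+2)},\\
J_{22}=\frac14\Big[\Psi'\Big(\frac\beta2\Big)-\Psi'\Big(\frac{\beta+m}2\Big)\Big]-\frac{m(\beta+m+4)}{2\beta(\beta+m)(\beta+m+2)}.
\end{gather*}
The metric used for gradients in~\cite{zsb} is obtained by deleting $J_{12}$. Keeping this entry costs one $2\times2$ inversion.

\section{Stationary points and the safeguarded ISG method}\label{sec:main}

\subsection{Stationary points}

We begin with a criterion for a general family of ECD.

\begin{proposition}\label{prop:criterion}
Consider a family (\ref{eq:density}) with $h$ and $c$ continuously differentiable for $t,\beta>0$. Suppose each score $\dd\ell(\theta;\cdot)$ is integrable under $P_{\theta^*}$ and centred under $P_\theta$. Assume that, for every $\beta$,
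\begin{itemize}
\item[(C1)] $w(\cdot,\beta)$ is positive and strictly increasing;
\item[(C2)] $s(\cdot,\beta)$ is a strictly concave function of $w(\cdot,\beta)$;
\item[(C3)] if $\sigma,\beta'>0$ and $(\sigma,\beta')\ne(1,\beta)$, the equation $w(\sigma t,\beta')=w(t,\beta)$ has at most one root $t>0$.
\end{itemize}
Then $\E\,\dd\ell(\theta;x)=0$ if and only if $\theta=\theta^*$.
\end{proposition}

The proof is in~\ref{app:criterion}. From now on, the model is MGGD or Student-T, and $\theta^*\in\Theta$ is arbitrary.

\begin{proposition}[unique stationary point]\label{prop:landscape}
The only stationary point of $D$ in $\Theta$ is $\theta^*$. Moreover, for every $L<\infty$ there is $c_L>0$ such that
\begin{equation}\label{eq:PL}
\|\nabla D(\theta)\|_\theta^2\ \ge\ c_L\,D(\theta)\qquad\text{whenever }D(\theta)\le L .
\end{equation}
\end{proposition}

Thus, the unsuccessful runs reported in~\cite{zsb} cannot have converged to another stationary point of $D$. Inequality (\ref{eq:PL}) does not follow from uniqueness and compactness alone. For Student-T with $\beta^*>2$, Gaussian laws have finite divergence, so large sublevel sets extend to $\beta=\infty$.

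For Student-T, uniqueness also passes to the empirical cost. On compact sets this is a standard transfer (compare~\cite{mei}), but no upper bound on $\beta$ is needed here.

\begin{corollary}\label{cor:empirical}
In the Student-T model, let $K_0$ be any compact neighbourhood of $(\mu^*,\Sigma^*)$, and let $0<\beta_-<\beta^*$. Almost surely, for all large $N$, the function $\hat D_N$ has exactly one stationary point in $K_0\times[\beta_-,\infty)$, and this point converges to $\theta^*$.
\end{corollary}

Proposition~\ref{prop:landscape} and Corollary~\ref{cor:empirical} are proved in~\ref{app:landscape}.

\subsection{Stochastic gradient}

Choose any $\theta_0\in\Theta$, $\kappa>0$ and $B\ge\beta_0$. Put $B_n=B+\log n$ and $\psi_n(\theta)=(\beta-B_n)_+^3$. The direction of the $n$-th step, before and after clipping, is
\[
u_n(\theta;x)=\nabla\ell(\theta;x)-\nabla\psi_n(\theta),\qquad
\bar u_n=\min\big(1,\ \kappa n^{1/3}/|u_n|\big)\,u_n .
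\]

\begin{algorithm}[ht]
\caption{Safeguarded ISG}\label{algo}
\begin{algorithmic}[1]
\For{$k=1,2,\dots$}
\State $j\gets(k-1)^2$; \ $Z_k\gets\psi_{j+1}(\theta_j)$
\For{$n=j+1,\dots,k^2$}
\State $\theta_n\gets R_{\theta_{n-1}}\big(\bar u_n(\theta_{n-1};x_n)/n\big)$
\State $Z_k\gets Z_k+[\ell(\theta_0;x_n)-\ell(\theta_j;x_n)]/(2k-1)$
\EndFor
\State \textbf{if} $Z_k>1$ \textbf{then} $\theta_{k^2}\gets\theta_0$ \Comment{restart at time $k^2$}
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{algo} reads each sample once. Its $n$-th step has length at most $\kappa n^{-2/3}$, and a restart does not reset $n$. By (\ref{eq:grad}), the scatter component of a step has the form $A(\gamma_0I+\gamma_1\omega\omega^\dagger)A^\dagger$. It is carried out by
\[
A\gets e^{\gamma_0/2}A\,\big(I+(e^{\gamma_1/2}-1)\,\omega\omega^\dagger\big),
\]
with the corresponding updates of $A^{-1}$ and $\log\det\Sigma$. After $\Sigma_0$ has been factorised, the memory and the number of operations per sample are $O(m^2)$.

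\subsection{Global convergence and efficiency}

The following results hold for every $\theta^*$ and every choice of $\theta_0,\kappa,B$ as above. They are asymptotic, and their implicit constants may depend on these quantities and on $m$.

\begin{proposition}[global convergence]\label{prop:global}
For all $\varepsilon,q>0$, the iterates of Algorithm~\ref{algo} satisfy
\[
\Prob\big(\exists\,n\ge N:\ \dist(\theta^*,\theta_n)>\varepsilon\ \text{ or a restart occurs at }n\big)=O(N^{-q}).
\]
In particular, almost surely, $\theta_n\to\theta^*$ and there are finitely many restarts.
\end{proposition}

Let $\xi(\theta)=R_{\theta^*}^{-1}(\theta)$ be the normal coordinates at $\theta^*$, and put $\xi_n=\xi(\theta_n)$. Then $|\xi_n|=\dist(\theta^*,\theta_n)$.

\begin{proposition}[efficiency in mean square]\label{prop:linear}
As $n\to\infty$,
\[
\E\,\Big|\sqrt n\,\xi_n-\frac1{\sqrt n}\sum_{i=1}^n\nabla\ell(\theta^*;x_i)\Big|^2\longrightarrow0 .
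\]
\end{proposition}

\begin{corollary}\label{cor:efficient}
In a basis which is orthonormal for the information metric at $\theta^*$, the vector $\sqrt n\,\xi_n$ converges in law to a standard normal vector, and $n\,\E[\xi_n\xi_n^\dagger]$ converges to the identity. In particular, $\E\dist^2(\theta^*,\theta_n)=O(1/n)$, and
\[
n\,\E\|\xi_n\|_{\theta^*}^2\to d,\qquad n\|\xi_n\|_{\theta^*}^2\Rightarrow\chi^2_d .
\]
\end{corollary}

The proofs are in~\ref{app:global} and~\ref{app:linear}. They also cover the submodels $\theta=(\Sigma)$ and $\theta=(\mu,\Sigma)$, as explained at the end of~\ref{app:linear}. Table~\ref{tab} compares the results with those of~\cite{zsb}.

\begin{table}[ht]
\centering
\caption{Guarantees for $\theta=(\mu,\Sigma,\beta)$, for MGGD and Student-T}\label{tab}
\begin{tabular}{|l|c|c|}
\hline
&ISG~\cite{zsb}&This paper\\
\hline
Stationary points of $D$&several reported&exactly one\\
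Initial value&near $\theta^*$&arbitrary\\
Bounded iterates&assumed&proved\\
Mean-square error&$O(1/n)$&$(d+o(1))/n$\\
Step-size $a/n$&$a$ above an unknown bound&$a=1$\\
Efficiency&not obtained&yes\\
\hline
\end{tabular}
\end{table}

The last proposition, proved in~\ref{app:failure}, shows why the recursion has to be modified.

\begin{proposition}\label{prop:failure}
Consider the MGGD model with $\mu$ and $\beta$ known. Run the ISG method of~\cite{zsb} with step-sizes $a/n$, $a>0$, from $\Sigma_0=\sigma\Sigma^*$. Then $\Sigma_1$ lies outside any given compact set with positive probability, and
\[
\E\dist^2(\Sigma^*,\Sigma_n)\ \ge\ n^{-\gamma-o(1)},\qquad\gamma=\frac{m\sigma^\beta}{2\beta}.
\]
In particular, if $\beta>m/2$, the rate $O(1/n)$ fails even for $\Sigma_0=\Sigma^*$.
\end{proposition}

\appendix

\section{Proof of Proposition~\ref{prop:criterion}}\label{app:criterion}

The equation holds at $\theta^*$ by assumption. Conversely, suppose it holds at $\theta$. The family is invariant under affine changes of variable. We may therefore assume $\mu^*=0$, $\Sigma^*=I$ and $\Sigma=\mathrm{diag}(\sigma_1,\dots,\sigma_m)$.

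Under $P_{\theta^*}$, the vector $z=\Sigma^{-1/2}(x-\mu)$ has density proportional to $g(Q(z))$, where
\[
g=e^{h(\cdot,\beta^*)},\qquad Q(z)=\sum_i(\mu_i+\sqrt{\sigma_i}\,z_i)^2 .
\]
By (C1), $g$ is strictly decreasing and $a(z)=w(|z|^2,\beta)/|z|^2$ is positive. By (\ref{eq:score}),
\[
\E[a(z)z_i]=0,\qquad\E[a(z)z_i^2]=\tfrac12\qquad(1\le i\le m).
\]

\emph{Location.} Let $z'$ be obtained from $z$ by changing the sign of $z_i$. The first equation gives
\[
\int a(z)\,z_i\,[g(Q(z))-g(Q(z'))]\,\dd z=0 .
\]
Since $Q(z)-Q(z')=4\mu_i\sqrt{\sigma_i}\,z_i$, the integrand has the sign of $-\mu_i$ almost everywhere. Hence $\mu=0$.

\emph{Scatter.} Now let $z'$ be obtained by exchanging $z_i$ and $z_j$. The second equation gives
\[
\int a(z)\,(z_i^2-z_j^2)\,[g(Q(z))-g(Q(z'))]\,\dd z=0 .
\]
Since $Q(z)-Q(z')=(\sigma_i-\sigma_j)(z_i^2-z_j^2)$, the integrand has the sign of $\sigma_j-\sigma_i$ almost everywhere. Hence $\Sigma=\sigma I$ for some $\sigma>0$.

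\emph{Scale and shape.} Under $P_{\theta^*}$ and $P_\theta$ respectively, $\delta=|z|^2$ has densities
\[
f^*(t)\propto t^{m/2-1}e^{h(\sigma t,\beta^*)},\qquad f(t)\propto t^{m/2-1}e^{h(t,\beta)} .
\]
The scores $w-m/2$ and $s$ are centred under both laws. Therefore
\begin{equation}\label{eq:orth}
\int_0^\infty\varphi\,(f^*-f)\,\dd t=0\qquad\text{for all }\varphi\in\mathrm{span}\{1,\ w(\cdot,\beta),\ s(\cdot,\beta)\}.
\end{equation}
Suppose $(\sigma,\beta^*)\ne(1,\beta)$. By (C3), the function
\[
t\,\frac{\dd}{\dd t}\log\frac{f^*(t)}{f(t)}=w(t,\beta)-w(\sigma t,\beta^*)
\]
has at most one zero. By Rolle's theorem, $f^*-f$ has at most two zeros.

We choose $\varphi$ with the same sign changes as $f^*-f$. If there is none, take $\varphi=1$. If there is one, at $t_1$, take $\varphi=w(\cdot,\beta)-w(t_1,\beta)$. If there are two, at $t_1<t_2$, take $s$ minus the affine function of $w$ which agrees with $s$ at $t_1$ and $t_2$. By (C1) and (C2), this last function is positive on $(t_1,t_2)$ and negative outside $[t_1,t_2]$.

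In each case, $\varphi\,(f^*-f)$ has one strict sign outside a finite set. This contradicts (\ref{eq:orth}). Thus $\sigma=1$ and $\beta=\beta^*$. \hfill$\square$

\section{Proof of Proposition~\ref{prop:landscape} and Corollary~\ref{cor:empirical}}\label{app:landscape}

Call a set \emph{admissible} if it has the form $K_0\times[\beta_-,\beta_+]$ for MGGD, or $K_0\times[\beta_-,\infty)$ for Student-T. Here $K_0\subset\mathbb R^m\times\mathcal P_m$ is compact and $0<\beta_-\le\beta_+<\infty$. In this appendix, $(\theta_j)$ denotes a deterministic sequence in $\Theta$. Constants $C$ may change from line to line.

\begin{lemma}\label{lem:regular}
(a) On each compact subset of $\Theta$, the variables $\ell$, $\partial_\Sigma\ell$ and $\partial_\beta\ell$ have bounded moments of every order under $P_{\theta^*}$, and $\partial_\mu\ell$ has a bounded moment of some order greater than $2$. The map $\theta\mapsto\dd\ell(\theta;\cdot)$ is continuous in $L^2(P_{\theta^*})$.

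(b) The function $D$ is $C^2$, with $\dd D=-\E\,\dd\ell$. Each score $\dd\ell(\theta;\cdot)$ is centred under $P_\theta$, and the Hessian of $D$ at $\theta^*$ is the information metric.
\end{lemma}

\begin{proof}
Consider Student-T on an admissible set. The first and second derivatives of $\beta+\delta$ are bounded by $C(\beta+\delta)$. Hence each derivative $\partial\ell$ of order $0$, $1$ or $2$ satisfies
\begin{equation}\label{eq:envelope}
|\partial\ell(\theta;x)|\le C(1+\beta)^C\big(1+\log(1+|x|)\big).
\end{equation}
On compact sets, we also have $p(x;\theta)\le C(1+|x|)^{-m-\beta_-}$. Dominated convergence gives (a), and allows two differentiations of $D$ and of $\int p\,\dd x=1$. This gives (b).

Consider MGGD on a compact set, and put $\nu=\min(\beta_-,1/2)$. A derivative of $\delta^\beta$ of order at most $2$, with $i$ differentiations in $\mu$, is bounded by $C|x-\mu|^{2\beta-i}(1+|\log|x-\mu||)^2$. The corresponding derivative of $\ell$ is thus bounded by
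\[
C\big(1+|x|^C+|x-\mu|^{\nu-i}\big).
\]
The true density is bounded and $m\ge2$, so $\sup_\mu\E|x-\mu|^{-r}<\infty$ for $0\le r<2$. We obtain bounded moments of every order for $i=0$, of order $2+\nu$ for $i=1$, and of order $1+\nu/2$ for $i=2$. By Vitali's theorem, first derivatives are continuous in $L^2$, and second derivatives in $L^1$.

Along a given segment in $\Theta$, the function $\ell(\cdot;x)$ is smooth for almost every $x$, again because $m\ge2$. The fundamental theorem of calculus and Fubini's theorem then justify two differentiations under $\E$. The same argument applies to $\int p\,\dd x=1$, since $p(x;\theta)\le C\exp(-|x|^\nu/C)$ on compact sets.
\end{proof}

\paragraph{Uniqueness of the stationary point}
By Lemma~\ref{lem:regular}, it remains to check (C1)--(C3). Condition (C1) is clear. Up to affine functions of $w$, the function $s$ equals
\[
-\beta^{-2}\,w\log w\quad\text{for MGGD},\qquad\tfrac12\log\Big(1-\frac{2w}{\beta+m}\Big)\quad\text{for Student-T}.
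\]
Both are strictly concave in $w$, which is (C2). The equation in (C3) reads, respectively,
\[
\beta'\sigma^{\beta'}t^{\beta'-\beta}=\beta,\qquad\sigma(\beta'-\beta)\,t=(\beta+m)\beta'-\sigma\beta(\beta'+m).
\]
Each has at most one root if $\beta'\ne\beta$, and none if $\beta'=\beta$ and $\sigma\ne1$. Proposition~\ref{prop:criterion} shows that $\theta^*$ is the only stationary point.

\medskip
The next two lemmas control the behaviour at infinity. Put $X_\theta=\ell(\theta^*;x)-\ell(\theta;x)$. Then $\E X_\theta=D(\theta)$ and $\E e^{-X_\theta}=1$.

\begin{lemma}\label{lem:coercive}
For every $L$, there are $M<\infty$ and an admissible set $K$ such that $\E\min(M,X_\theta)\ge L$ for all $\theta\notin K$.
\end{lemma}

\begin{proof}
Otherwise, there is a sequence $\theta_j$ which eventually leaves every admissible set, with $\E\min(j,X_{\theta_j})<L$. The negative part of $X_\theta$ has mean at most $1$. By Fatou's lemma, we reach a contradiction if, along a subsequence, $X_{\theta_j}\to\infty$ on an event of positive probability.

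One sufficient condition is the existence of sets $\Omega_j$ with
\begin{equation}\label{eq:singular}
P_{\theta^*}(\Omega_j)\to1,\qquad P_{\theta_j}(\Omega_j)\to0 .
\end{equation}
Indeed, then $\E[e^{-X_{\theta_j}}1_{\Omega_j}]\to0$, so $X_{\theta_j}\to\infty$ in probability.

As $\beta\to\infty$, the constant $c(\beta)$ has a finite limit, and $p(\cdot;0,I,\beta)$ converges almost everywhere to a probability density. This density is uniform on the unit ball for MGGD, and Gaussian for Student-T. By Scheff\'e's lemma, the family $\{p(\cdot;0,I,\beta):\beta\ge\beta_-\}$ is tight. It is also uniformly bounded. After extraction, one of three cases occurs.

\emph{Case 1: the model is MGGD, $\beta_j\to\infty$, and $(\mu_j,\Sigma_j)$ stays in a compact set.} Outside a fixed ball, $\delta\ge2$ for all $j$. There $X_{\theta_j}\to\infty$.

\emph{Case 2: $\inf\beta_j>0$, and $(\mu_j,\Sigma_j)$ leaves every compact set.} Extract a further subsequence. If the smallest eigenvalue of $\Sigma_j$ tends to zero, tightness shows that $P_{\theta_j}$ concentrates on slabs of vanishing width. These have vanishing $P_{\theta^*}$-probability. If that eigenvalue is bounded below and the largest one tends to infinity, then $p(\cdot;\theta_j)\to0$ uniformly. Otherwise, $\Sigma_j$ stays in a compact set and $|\mu_j|\to\infty$, so the mass of $P_{\theta_j}$ leaves every ball. Each alternative gives (\ref{eq:singular}).

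\emph{Case 3: $\beta_j\to0$.} Under $P_\theta$, the density of $\log\delta$ is bounded by
\[
\frac{\beta\,\alpha^\alpha e^{-\alpha}}{\Gamma(\alpha)}\le\sqrt{\frac{m\beta}{4\pi}}\quad\text{for MGGD},\qquad
\frac{\Gamma(\frac{\beta+m}2)}{\Gamma(\frac\beta2)\Gamma(\frac m2)}\quad\text{for Student-T}.
\]
Both bounds tend to zero with $\beta$. Now $\log|x-\mu|=\frac12\log\delta+\log|A\omega|$ is a sum of independent terms. Hence, under $P_{\theta_j}$, the density of
\[
W_j=\log\frac{|x-\mu_j|}{1+|\mu_j|}
\]
tends to zero uniformly.

Under $P_{\theta^*}$, the sequence $W_j$ is tight. Indeed, $W_j\le\log(1+|x|)$. Also, for $\varepsilon\le1/4$ and $r\ge1$, separating the cases $|\mu_j|\le r$ and $|\mu_j|>r$ gives
\[
\Prob(W_j\le\log\varepsilon)\le C\varepsilon^m(1+r)^m+\Prob(|x|\ge r/2).
\]
Thus (\ref{eq:singular}) holds for $\Omega_j=\{|W_j|\le T_j\}$, when $T_j\to\infty$ slowly enough.
\end{proof}

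\begin{lemma}\label{lem:gauss}
Consider the Student-T model.

(a) As $\beta\to\infty$, the covariance matrix of $(w,-\beta^2s)$ under $P_\theta$ has a positive definite limit.

(b) Let $\beta_j\to\infty$ and $(\mu_j,\Sigma_j)\to(\mu,\Sigma)\in\mathbb R^m\times\mathcal P_m$. Let random vectors $y_j$ converge almost surely to $x\sim P_{\theta^*}$, with $\E|y_j|^2\to\E|x|^2\le\infty$. If the expectations of $\partial_\mu\ell(\theta_j;y_j)$ and $\partial_\Sigma\ell(\theta_j;y_j)$ tend to zero, then
\[
\liminf_j\ \E\big[-\beta_j^2\,\partial_\beta\ell(\theta_j;y_j)\big]>0 .
\]
\end{lemma}

\begin{proof}
Put $\tau=1/\beta$, so that $h=-\frac{1+m\tau}2\int_0^t(1+\tau r)^{-1}\dd r$ and $-\beta^2\partial_\beta=\partial_\tau$. Since the score is centred,
\[
-\beta^2s(t,\beta)=\phi_\tau(t)-\E_\theta\,\phi_\tau(\delta),\qquad\phi_\tau(t)=\frac12\int_0^t\frac{r-m}{(1+\tau r)^2}\,\dd r .
\]
The function $\phi_\tau(t)$ is jointly continuous for $\tau,t\ge0$. It satisfies $-m^2/4\le\phi_\tau(t)\le t^2/4$, and $\phi_0(t)=(t^2-2mt)/4$.

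(a) Under $P_\theta$, the variable $\delta$ has the law of $\beta\chi_m^2/\chi_\beta^2$, with independent chi-squared variables. It converges in law to $\chi_m^2$, and its fifth moment is bounded for $\beta\ge12$. Hence $\E_\theta\phi_\tau(\delta)\to\E\phi_0(\chi_m^2)$, and the covariance matrix converges to that of $(\chi_m^2/2,\phi_0(\chi_m^2))$. This limit is positive definite, since $1,t,t^2$ are linearly independent.

(b) Let $\delta_j=(y_j-\mu_j)^\dagger\Sigma_j^{-1}(y_j-\mu_j)$ and $a_j=(\beta_j+m)/(\beta_j+\delta_j)$. Then $a_j\to1$ almost surely, and $0<a_j\le2$ for large $j$. The hypothesis says that
\[
\E[a_j(y_j-\mu_j)]\to0,\qquad\E[a_j(y_j-\mu_j)(y_j-\mu_j)^\dagger]\to\Sigma .
\]
Fatou's lemma gives $\E|x|^2<\infty$, that is, $\beta^*>2$. For large $j$, the variables $|y_j|^2$ are then uniformly integrable. Passing to the limit gives $\mu=\E x$ and $\Sigma=\mathrm{Cov}(x)$.

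Consequently, $\delta_\infty=\lim\delta_j$ has the law of $T\chi_m^2$, where $T=(\beta^*-2)/\chi^2_{\beta^*}$ is an independent, non-constant factor of mean one. Thus $\E\delta_\infty=m$ and $m(m+2)<\E\delta_\infty^2\le\infty$. A second use of Fatou's lemma yields
\[
\liminf_j\E\phi_{\tau_j}(\delta_j)\ge\E\phi_0(\delta_\infty)>\E\phi_0(\chi_m^2)=\lim_j\E_{\theta_j}\phi_{\tau_j}(\delta),
\]
as required.
\end{proof}

\begin{lemma}\label{lem:gradient}
Let $K$ be admissible.

(a) If $\theta_j\in K$ and $D(\theta_j)\to0$, then $\theta_j\to\theta^*$.

(b) For each $\eta>0$, there are $c_\eta>0$ and $b_\eta<\infty$ with the following property. If $F=D+(\beta-b)_+^3$ with $b_\eta\le b\le\infty$, then $\|\nabla F(\theta)\|_\theta^2\ge c_\eta$ at every $\theta\in K$ where $F(\theta)\ge\eta$.
\end{lemma}

\begin{proof}
(a) By Pinsker's inequality, $p(\cdot;\theta_j)\to p(\cdot;\theta^*)$ in $L^1$. For Student-T, a subsequence with $\beta_j\to\infty$ would force $P_{\theta^*}$ to be Gaussian. So $(\theta_j)$ is relatively compact in both models. Each limit point minimises $D$, and hence equals $\theta^*$.

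(b) Otherwise, there are $b_j\to\infty$ and $\theta_j\in K$ such that the corresponding functions satisfy $F_j(\theta_j)\ge\eta$ and $\|\nabla F_j(\theta_j)\|_{\theta_j}\to0$. A limit point in $\Theta$ would be a stationary point of $D$ with $D\ge\eta$, which is impossible. So the model is Student-T and $\beta_j\to\infty$. We may assume that $(\mu_j,\Sigma_j)$ converges.

By Lemma~\ref{lem:gauss}(a) and the formulas for $I_\mu,I_1$, the coordinate vector fields in $\mu$ and $\Sigma$ have bounded information norm on $K$. So does $\beta^2\partial_\beta$. Therefore $\partial_\mu D$, $\partial_\Sigma D$ and $\beta^2\partial_\beta F_j$ all tend to zero at $\theta_j$. But $\partial_\beta F_j\ge\partial_\beta D$, and Lemma~\ref{lem:gauss}(b) with $y_j=x$ gives $\liminf\beta_j^2\,\partial_\beta D(\theta_j)>0$. This is a contradiction.
\end{proof}

\paragraph{Proof of (\ref{eq:PL})}
By Lemma~\ref{lem:coercive}, the set $\{D\le L\}$ lies in an admissible set. By Lemma~\ref{lem:regular}(b), the ratio $\|\nabla D\|^2/D$ tends to $2$ at $\theta^*$. By Lemma~\ref{lem:gradient}(a), it is therefore at least $1$ on $\{0<D\le\eta\}$, for some $\eta>0$. By Lemma~\ref{lem:gradient}(b) with $b=\infty$, it is at least $c_\eta/L$ on $\{\eta\le D\le L\}$. \hfill$\square$

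\paragraph{Proof of Corollary~\ref{cor:empirical}}
By (\ref{eq:envelope}) and the uniform law of large numbers, almost surely, $\hat D_N-\hat D_N(\theta^*)\to D$ in $C^2$ on compact sets. Almost surely, the empirical measures also converge weakly to $P_{\theta^*}$, and their second moments converge to $\E|x|^2\le\infty$. Fix a sample sequence with these properties.

Let $\theta_j\in K_0\times[\beta_-,\infty)$ be stationary for $\hat D_{N_j}$, where $N_j\to\infty$. Skorokhod's representation gives vectors $y_j$, distributed according to the empirical measures, which converge almost surely. Lemma~\ref{lem:gauss}(b) then excludes any subsequence with $\beta_j\to\infty$. Each limit point of $(\theta_j)$ is stationary for $D$, so $\theta_j\to\theta^*$.

Finally, take a small closed Euclidean ball around $\theta^*$, on which the Hessian of $D$ is positive definite. For large $N$, all the stationary points under consideration lie in this ball. On it, $\hat D_N$ is strictly convex and has an interior minimum. \hfill$\square$

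\section{Proof of Proposition~\ref{prop:global}}\label{app:global}

Let $\mathcal F_n$ be generated by $x_1,\dots,x_n$. Put
\[
D_0=D(\theta_0),\qquad F_n=D+\psi_n,\qquad V_n=F_{n+1}(\theta_n).
\]
Note that $0\le D\le F_{n+1}\le F_n$ and $F_n(\theta_0)=D_0$. Take $M$ and $K$ from Lemma~\ref{lem:coercive} with $L=D_0+3$, and enlarge $K$ to contain $\theta_0$. Let $K^+$ be an admissible set containing all points within distance $1$ of $K$, and put
\[
S_n=\{\theta\in K^+:\ \beta\le3B_n\}.
\]
By Lemma~\ref{lem:gradient}(a), we can choose $\eta\in(0,1/4]$ such that $\theta\in K^+$ and $D(\theta)\le2\eta$ imply $\dist(\theta^*,\theta)\le\varepsilon$. Let $c_\eta$ be given by Lemma~\ref{lem:gradient}(b) for $K^+$.

Write $\Lambda_n$ for any bound of the form $C(\log(n+2))^C$. Uniformly on $S_n$, with derivatives and norms taken in the product metric,
\begin{equation}\label{eq:polylog}
\E|u_n(\theta;x)|^2+|\dd F_n|+|\mathrm{Hess}\,F_n|\le\Lambda_n,\qquad\|X_\theta\|_{L^q}\le C_q\Lambda_n\quad(q\ge2).
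\end{equation}
For MGGD, this follows from Lemma~\ref{lem:regular}, since $K^+$ is compact. For Student-T, it follows from (\ref{eq:envelope}), because the inverse information matrix is $O(1+\beta^4)$ on $K^+$ by Lemma~\ref{lem:gauss}(a).

\emph{Step 1: accuracy of the tests.} Let $k\ge2$ and $j=(k-1)^2$. Let $\bar X_k(\theta)$ be the average of $\ell(\theta^*;x_n)-\ell(\theta;x_n)$ over the $k$-th block, $j<n\le k^2$. Then
\[
Z_k=\bar X_k(\theta_j)-\bar X_k(\theta_0)+\psi_{j+1}(\theta_j).
\]
Let $\mathcal E_k$ be the event on which
\begin{itemize}
\item[(i)] $|\bar X_k(\theta_0)-D_0|\le1/4$ and $\bar X_k(\theta_j)\ge-1$;
\item[(ii)] if $\theta_j\notin K$, then $\bar X_k(\theta_j)\ge D_0+2$;
\item[(iii)] if $\theta_j\in S_j$, then $|\bar X_k(\theta_j)-D(\theta_j)|\le1/4$.
\end{itemize}
We claim that $\Prob(\mathcal E_k^c)=O(k^{-q})$ for every $q$. Condition on $\mathcal F_j$. Since $\E e^{-X_\theta}=1$, Markov's inequality bounds the probability of $\bar X_k(\theta_j)<-1$ by $e^{-(2k-1)}$.

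For the other statements, use the Marcinkiewicz-Zygmund inequality. It shows that the average of $r$ independent copies of a variable $Y$ differs from $\E Y$ by more than $1/4$ with probability at most $C_q\,r^{-q/2}\,\E|Y|^q$. For (i) and (iii), the moments are controlled by Lemma~\ref{lem:regular} and (\ref{eq:polylog}). For (ii), take $Y=\min(M,X_\theta)$. Its mean is at least $D_0+3$ outside $K$, and its moments are bounded uniformly in $\theta$ because $\E e^{-X_\theta}=1$. This proves the claim.

From now on, $N=k_0^2$ with $k_0$ large, and we work on $\bigcap_{k\ge k_0}\mathcal E_k$.

\emph{Step 2: confinement.} Let $k\ge k_0$ and $j=(k-1)^2$. If there is no restart at $k^2$, then (i) and (ii) give $\theta_j\in K$ and $\psi_{j+1}(\theta_j)\le D_0+3$. If there is a restart, then $\theta_{k^2}=\theta_0$.

The steps in blocks $k$ and $k+1$ have total length $O(k^{-1/3})$, which is at most $1$ for large $k_0$. In both cases, the geodesic steps of block $k+1$ thus stay within distance $1$ of a point of $K$ with $\beta\le B_{k^2}+(D_0+3)^{1/3}$. Such a displacement multiplies $\beta$ by at most $e<3$. For large $k_0$, these steps therefore lie in $S_{k^2}$.

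In particular, (iii) applies to every $k>k_0$, and gives $|Z_k-(V_j-D_0)|\le1/2$. Hence, for $k>k_0$,
\begin{align}
V_{(k-1)^2}\le D_0+\tfrac12\ &\Longrightarrow\ \text{no restart at }k^2,\label{eq:pass}\\
\text{no restart at }k^2\ &\Longrightarrow\ V_{(k-1)^2}\le D_0+\tfrac32.\label{eq:level}
\end{align}

\emph{Step 3: descent.} Evaluate $u_n$ and $\bar u_n$ at $(\theta_{n-1};x_n)$. We have $\E[u_n|\mathcal F_{n-1}]=-\nabla F_n(\theta_{n-1})$ and $|u_n-\bar u_n|\le|u_n|^2/(\kappa n^{1/3})$. Suppose $n>N$ and there is no restart at $n$. Taylor's formula along the $n$-th step, with (\ref{eq:polylog}), gives
\[
V_n\le F_n(\theta_n)\le V_{n-1}-\frac1n\|\nabla F_n(\theta_{n-1})\|^2_{\theta_{n-1}}+\zeta_n+\Lambda_nn^{-4/3},
\]
where
\[
\zeta_n=\frac1n\,1_{\{\theta_{n-1}\in S_n\}}\ \dd F_n(\theta_{n-1})\big[\bar u_n-\E[\bar u_n|\mathcal F_{n-1}]\big].
\]
On the whole probability space, the $\zeta_n$ are martingale differences with $|\zeta_n|\le\Lambda_nn^{-2/3}$. The maximal Azuma-Hoeffding inequality gives
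\[
\Prob\Big(\sup_l\Big|\sum_{N<n\le l}\zeta_n\Big|>\frac\eta4\Big)\le2\exp\big(-N^{1/3}/\Lambda_N\big).
\]
Discard this event. For large $N$, we have $\sum_{n>N}\Lambda_nn^{-4/3}\le\eta/2$ and $B_N\ge b_\eta$. Whenever $N\le i\le l$ and there is no restart in $(i,l]$, it follows that
\begin{equation}\label{eq:descent}
V_l\le V_i+\eta-c_\eta\sum_{i<n\le l}\frac1n\,1_{\{V_{n-1}\ge\eta\}} .
\end{equation}

\emph{Step 4: conclusion.} Suppose there is a restart at a time $i\ge N$. Then $V_i=D_0$. By (\ref{eq:descent}), $V$ stays below $D_0+1/2$ until the next restart, and by (\ref{eq:pass}) that restart cannot occur. So there is at most one restart from time $N$ on.

Fix an integer $H\ge2$ with $c_\eta\log(H^2/2)>D_0+2$. For at least one $i\in\{N,H^2N\}$, the interval $(i,H^2i]$ contains no restart. This $i$ is a square, so (\ref{eq:level}) gives $V_i\le D_0+3/2$. Since $V_{H^2i}\ge0$ and $\sum_{i<n\le H^2i}1/n\ge\log(H^2/2)$, inequality (\ref{eq:descent}) forces $V_{i'}<\eta$ for some $i'\in[i,H^2i)$.

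Apply (\ref{eq:descent}) from $i'$. Then $V_l\le2\eta\le1/2$ until the next restart, and in particular at the square $l=H^2i$. By (\ref{eq:pass}), no further restart occurs. Hence, for all $n>H^4N$, there is no restart at $n$ and $\dist(\theta^*,\theta_n)\le\varepsilon$.

The discarded events have probability $O(N^{-q})$ for every $q$, and $H$ does not depend on $N$. This proves the stated bound along the times $H^4k_0^2+1$. By monotonicity, it holds for all times. \hfill$\square$

\section{Proof of Proposition~\ref{prop:linear} and Corollary~\ref{cor:efficient}}\label{app:linear}

Let $\mathcal U=\{\theta:|\xi(\theta)|\le1\}$. Choose $n_1$ such that $\psi_n$ vanishes near $\mathcal U$ for $n\ge n_1$. In the first two steps, $\theta\in\mathcal U$ and $n\ge n_1$, so that $u_n=\nabla\ell$.

\emph{Step 1: the clipping bias.} Put $f_n=u_n-\bar u_n$. By Lemma~\ref{lem:regular}(a), uniformly on $\mathcal U$,
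\[
\|f_n(\theta;x)\|_{L^2}\to0,\qquad\Prob(f_n\ne0)\le Cn^{-2/3}.
\]
The $\Sigma$ and $\beta$ components of $u_n$ have bounded tenth moments. By H\"older's inequality, the corresponding components of $\E f_n$ are $O\big((n^{-2/3})^{9/10}\big)=O(n^{-3/5})$.

The location component may have fewer moments, so we use symmetry. By (\ref{eq:grad}), it has the form $\varphi(x-\mu)$, where $\varphi$ is odd and depends only on $(n,\Sigma,\beta)$. Thus $\E\varphi(x-\mu^*)=0$. Put $\mu_t=\mu^*+t(\mu-\mu^*)$, and write $\E\varphi(x-\mu_t)=\int\varphi(y)\,p(y+\mu_t;\theta^*)\,\dd y$. The fundamental theorem of calculus and Fubini's theorem give
\[
\E\varphi(x-\mu)=-\int_0^1\E\big[\varphi(x-\mu_t)\,(\mu-\mu^*)^\dagger\partial_\mu\ell(\theta^*;x)\big]\,\dd t .
\]
The points $(\mu_t,\Sigma,\beta)$ lie in $\mathcal U$. By the Cauchy-Schwarz inequality, the right-hand side has norm $o(1)\,|\mu-\mu^*|$. Altogether, uniformly on $\mathcal U$ as $n\to\infty$,
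\[
|\E f_n(\theta;x)|\le o(1)\,|\xi(\theta)|+Cn^{-3/5}.
\]

\emph{Step 2: one step in normal coordinates.} Define
\[
g_n(\theta;x)=n\big[\xi(R_\theta(\bar u_n/n))-\xi(\theta)\big]=\dd\xi_\theta[\bar u_n]+O(|\bar u_n|^2/n).
\]
The remainder is at most $Cn^{-2/3}|u_n|$. By Lemma~\ref{lem:regular}(b), $\dd\xi_\theta[\nabla D(\theta)]=\xi(\theta)+o(|\xi(\theta)|)$. Combining this with Step 1 and the $L^2$-continuity of the score, we obtain
\begin{align}
|\E g_n(\theta;x)+\xi(\theta)|&\le\varepsilon_n(\theta)\,|\xi(\theta)|+Cn^{-3/5},\label{eq:mean}\\
\|g_n(\theta;x)-\nabla\ell(\theta^*;x)\|_{L^2}&\le\varepsilon_n(\theta).\label{eq:noise}
\end{align}
Here $\varepsilon_n(\theta)$ is bounded, and tends to zero as $(n,\theta)\to(\infty,\theta^*)$.

\emph{Step 3: summation.} Let $\iota_n$ be the indicator of $\{n\ge n_1,\ \theta_{n-1}\in\mathcal U\}$. Write $g_n=g_n(\theta_{n-1};x_n)$ and $u_n^*=\nabla\ell(\theta^*;x_n)$, and put
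\[
e_n=\iota_n\big(g_n-\E[g_n|\mathcal F_{n-1}]\big)-u_n^*,\qquad b_n=\iota_n\big(\E[g_n|\mathcal F_{n-1}]+\xi_{n-1}\big).
\]
Define $r_n$ by
\begin{equation}\label{eq:telescope}
n\xi_n-(n-1)\xi_{n-1}=u_n^*+e_n+b_n+r_n .
\end{equation}

The term $r_n$ vanishes when $\iota_n=1$ and there is no restart at $n$. The bound on step lengths gives $|\xi_n|\le|\xi_0|+3\kappa n^{1/3}$, so $|r_n|\le Cn^{4/3}$. By Proposition~\ref{prop:global}, $\sum_n\|r_n\|_{L^2}<\infty$.

The $e_n$ are martingale differences. By (\ref{eq:noise}), Proposition~\ref{prop:global} and dominated convergence, $\|e_n\|_{L^2}\to0$. Hence $\|\sum_{i\le n}e_i\|_{L^2}=o(\sqrt n)$.

For $b_n$, use (\ref{eq:mean}) when $\theta_{n-1}$ lies in a small ball around $\theta^*$, and Proposition~\ref{prop:global} otherwise. As the ball is arbitrarily small,
\[
\|b_n\|_{L^2}\le o(1)\,\|\xi_{n-1}\|_{L^2}+Cn^{-3/5}.
\]

Let $a_n=\max_{1\le i\le n}\sqrt i\,\|\xi_i\|_{L^2}$, which is finite. Summing (\ref{eq:telescope}) and dividing by $\sqrt n$ gives
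\[
\Big\|\sqrt n\,\xi_n-\frac1{\sqrt n}\sum_{i\le n}u_i^*\Big\|_{L^2}\le o(1)\,(1+a_n).
\]
In particular, $\sqrt n\,\|\xi_n\|_{L^2}\le C+a_n/2$ for large $n$. So $(a_n)$ is bounded, and Proposition~\ref{prop:linear} follows.

The $u_i^*$ are independent, identically distributed and centred. Their covariance is the identity in any basis which is orthonormal for the information metric. The central limit theorem and Proposition~\ref{prop:linear} now give Corollary~\ref{cor:efficient}. \hfill$\square$

\paragraph{The submodels}
Suppose $\beta=\beta^*$ is known, and possibly $\mu=\mu^*$ as well. Keep the known components fixed, and use the information metric and the dimension of the submodel. At a stationary point, the first two steps of~\ref{app:criterion} give $\mu=\mu^*$ and $\Sigma=\sigma\Sigma^*$. By (C1), the equation $\E w=m/2$ forces $\sigma=1$. The proofs of Propositions~\ref{prop:landscape}--\ref{prop:linear} then apply unchanged, with compact admissible sets and no barrier.

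\section{Proof of Proposition~\ref{prop:failure}}\label{app:failure}

In the scatter-only model, the information gradient satisfies
\[
\tr(\Sigma^{-1}\nabla_\Sigma\ell)=\frac m{J_{11}}\Big(w-\frac m2\Big)=\frac2\beta\Big(w-\frac m2\Big).
\]
The recursion of~\cite{zsb} is $\Sigma_n=\Sigma_{n-1}\exp\big(\frac an\Sigma_{n-1}^{-1}\nabla_\Sigma\ell\big)$. If $w_n\ge0$ is the value of $w$ at step $n$, then
\[
\log\det\Sigma_n-\log\det\Sigma_{n-1}=\frac{2a}{\beta n}\Big(w_n-\frac m2\Big).
\]
Moreover, $w_1=\beta\sigma^{-\beta}G$, where $G$ has the Gamma law of shape $m/(2\beta)$. It follows that
\[
\log\det\big((\Sigma^*)^{-1}\Sigma_n\big)\ge m\log\sigma+2a\sigma^{-\beta}G-\frac{am}\beta(1+\log n).
\]
Since $G$ is unbounded, the case $n=1$ proves the first assertion.

For a suitable constant $C$, the right-hand side is at least $1$ on the event $\{G\ge\gamma\log n+C\}$. This event has probability $n^{-\gamma+o(1)}$. On it, the Cauchy-Schwarz inequality gives $\dist^2(\Sigma^*,\Sigma_n)\ge1/m$. \hfill$\square$

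\end{document}
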